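# EF1 and Centralized Group Equitability with Few Unallocated Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li, Wei, Chan and Li asked whether indivisible items can always be allocated so that the agents are envy-free up to one item (EF1) and a centralized allocator finds the groups equitable up to one item (CGEQ1). They settled three special classes of additive valuations. We show that both guarantees can be met for any additive allocator and any groups, provided that a bounded number of items may stay unallocated.

For $n$ agents with arbitrary monotone valuations, $2n-2$ unallocated items suffice when $n$ is a prime power. If the items come in $d$ types, $6d^3$ suffice for every $n$. For additive agents and every $n$, a non-explicit number depending only on $n$ suffices. When the allocator's values are rational, some replica of the instance has a complete EF1 allocation that is exactly equitable between groups. The bound for $d$ types has no analogue for two allocators or for a submodular allocator. Our proofs are existential, and the existence of complete EF1+CGEQ1 allocations without replication remains open.

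## 1 Introduction

An authority that distributes housing units, equipment or course seats answers to two audiences. Individuals compare their bundles according to their own tastes, and the usual guarantee for them is envy-freeness up to one item (EF1) [Lipton et al., 2004; Budish, 2011]. Communities compare how much was spent on them per member, measured in a common unit.

**The Centralized Allocator.** Wang et al. [2025] model the second comparison by an additive valuation of the allocator. They call an allocation *centralized group equitable up to one item* (CGEQ1) if the per-member advantage of any group disappears once a single item is removed from that group. They compute EF1+CGEQ1 allocations for additive agents in three cases: identical agents, a ranking shared by the agents and the allocator, and a binary allocator. They leave open general additive valuations, as well as submodular and subadditive ones.

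**Our Study: Few Unallocated Items.** Known algorithms make individual bundles equal up to one item in the allocator's eyes. A group can then be ahead by one item *per member*, whereas CGEQ1 allows one item *per group*. The allocator must therefore control which agents end up above the average. Envy-cycle elimination takes this control away, because it permutes the bundles. We show how to regain it by leaving a few items unallocated, without relaxing either fairness notion.

| Agents' valuations | Restriction | Unallocated items |
|---|---|---|
| Monotone | $n$ is a prime power | $2n-2$ (Thm 2) |
| Monotone | None | $O(n+m/n^{0.475})$ (Thm 2) |
| Monotone | $d$ item types | $6d^3$ (Thm 3) |
| Monotone | Suitable replica, rational allocator values | $0$, with exact CGEQ (Cor 1) |
| Additive | None | A function of $n$ (Thm 4) |

*Table 1: Our upper bounds for EF1+CGEQ1 with $n$ agents, $m$ items, any groups and any additive allocator.*

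### 1.1 Our Contribution

We address the following question.

> *Without assuming any agreement between the agents and the allocator, how many items must be withheld to obtain EF1 and CGEQ1 together?*

Our answers are listed in Table 1.

- The main tool is the **flexible bundle**. It consists of two nearly identical bundles, one on each side of the allocator's target value. Theorem 1 gives continuous *virtual valuations* whose envy-freeness implies EF1 whichever of her two bundles each agent receives. The allocator can then make these choices group by group.
- For a **prime-power number of agents**, fewer than two withheld items per agent suffice. This holds for all monotone valuations, including submodular and subadditive ones.
- For **$d$ item types**, the bound is independent of the numbers of agents, groups and items. With $d$ fixed, the loss per agent vanishes as the population grows.
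- For **additive agents**, the bound is independent of the number of items for every $n$.
- For **more general allocators**, we prove impossibility results. With two additive allocators and three item types, $\Omega(n)$ items may have to be withheld. With a submodular allocator, all but five may have to be.

We do not decide whether a complete EF1+CGEQ1 allocation always exists, and we do not give polynomial-time algorithms.

Section 2 fixes the notation and Section 3 develops flexible bundles. Sections 4, 5 and 6 prove the upper bounds. Section 7 gives the impossibility results and Section 8 concludes.

### 1.2 Related Work

**Fairness for Agents and an Allocator.** When all groups are singletons and all valuations are additive, complete EF1+CGEQ1 allocations exist [Bu et al., 2023]. Barman et al. [2025] derive this from the algorithm of Biswas and Barman [2018], and ask about monotone agents. Scarlett et al. [2023] combine individual and group envy-freeness, measuring groups by their members' valuations. Hosseini et al. [2026] show that EF1 can conflict with equitability measured in the agents' own valuations.

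**Unallocated Items.** Leaving $O(n)$ items unallocated is an established relaxation for envy-freeness up to any item [Chaudhury et al., 2021]. Theorem 3 is in the spirit of Budish [2011], whose market-clearing error does not grow with the number of agents. Its rounding uses the Shapley–Folkman lemma, as in Starr [1969].

**Topological Methods.** Virtual valuations were used to obtain connected EF1 allocations by Bilò et al. [2022] and Igarashi [2023]. The closest work in technique is Cookson et al. [2026]. For a prime-power number of monotone agents, they obtain complete EF1 allocations whose bundle sizes differ by at most one. When the groups are singletons and the allocator only counts items, their result is stronger than Theorem 2. Their virtual valuations satisfy inequalities of the same form as (1) below, for a single bundle. The new point in Theorem 1 is that these inequalities hold for two bundles on opposite sides of an arbitrary additive constraint.

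The topological step in Section 4 is due to Jojić et al. [2021]. Padding with dummy bundles up to a nearby prime power also appears in Dupré la Tour [2026].

## 2 Preliminaries

### 2.1 Notations

There is a set $\mathcal O$ of $m$ items and a set $\mathcal N=[n]$ of agents, partitioned into nonempty groups $G_1,\dots,G_k$. Each agent $i$ has a *monotone* valuation $v_i:2^{\mathcal O}\to\mathbb R_{\ge0}$, meaning that $v_i(S)\le v_i(T)$ whenever $S\subseteq T$. We do not require $v_i(\emptyset)=0$. Except in Section 7, the allocator has one additive valuation $u:2^{\mathcal O}\to\mathbb R_{\geq 0}$.

An *allocation* $\mathcal A=(A_1,\dots,A_n)$ consists of pairwise disjoint bundles. It is *complete* if every item is allocated. We write $A_G=\bigcup_{i\in G}A_i$. We use $S+o$ and $S-o$ for adding and deleting an item, and $\mathbf 1_S$ for the indicator vector of $S$. For a vector $y$, let $u\cdot y=\sum_o u(o)y(o)$. For a valuation $v$, let
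$$v^-(S)=\min\{v(S\setminus X):X\subseteq S,\ |X|\le1\}.$$

### 2.2 Fairness Notions

**Definition 1 (EF1).** An allocation is EF1 if $v_i(A_i)\ge v_i^-(A_j)$ for all agents $i,j$.

**Definition 2 (CGEQ and CGEQ1).** An allocation is CGEQ if $u(A_G)/|G|$ is the same for all groups $G$. It is CGEQ1 if $u(A_G)/|G|\ge u^-(A_{G'})/|G'|$ for all groups $G,G'$.

**Definition 3 (Level).** Bundles $(S_i)_{i\in G}$ *meet level* $\theta$ if $\sum_{i\in G}u(S_i)\ge\theta|G|$, and deleting at most one item from one of them makes this sum at most $\theta|G|$.

If the bundles of every group meet the same level, then the allocation is CGEQ1.

### 2.3 Tools

Besides the theorems of Brouwer and Birkhoff, we use the following two results.

**Shapley–Folkman lemma** [Starr, 1969]. Let $Q_1,\dots,Q_r\subseteq\mathbb R^d$ be finite and nonempty. Every point of $\sum_j\operatorname{conv}Q_j$ can be written as $\sum_jx_j$, where $x_j\in\operatorname{conv}Q_j$ for all $j$ and $x_j\in Q_j$ for all but at most $d$ indices.

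**Volovikov's theorem** [Volovikov, 1996; see Jojić et al., 2021, Theorem 2.4]. Let a nontrivial elementary abelian group $\Gamma$ of prime-power order act freely on an $r$-connected finite simplicial complex $K$. Let $W$ be a real representation of $\Gamma$ of dimension $r+1$ with no nonzero fixed vector. Then every continuous equivariant map $K\to W$ has a zero.

## 3 Flexible Bundles

In this section, $F$ is any finite set carrying monotone valuations $v_1,\dots,v_n$ and an additive valuation $u$. Two subsets of $F$ are *close* if each has at most one element that the other lacks.

**Definition 4 (Flexible Bundle).** A flexible bundle is a pair $(D,U)$ of close sets with $u(D)\le u(U)$. It *straddles* $\theta$ if $u(D)\le\theta\le u(U)$.

A set $S$ *fits* $y\in[0,1]^F$ if $\{o:y(o)=1\}\subseteq S\subseteq\{o:y(o)>0\}$. We want to round $y$ to a flexible bundle. Its owner should find both sets at least as good as $y$. Everyone should find both sets no better than $y$ after deleting one item.

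**Theorem 1.** *There are continuous functions $\rho:\mathbb R\to\mathbb R$ and $V_1,\dots,V_n:[0,1]^F\to\mathbb R$ with the following property. For every $y\in[0,1]^F$ and every agent $i$, there is a flexible bundle $(D,U)$ that straddles $\rho(u\cdot y)$, whose sets both fit $y$, and such that*
$$v_i(S)\ge V_i(y)\quad\text{and}\quad v_j^-(S)\le V_j(y)\qquad\text{for all }S\in\{D,U\},\ j\in\mathcal N.\tag{1}$$

Call two flexible bundles *adjacent* if each set of the first is close to each set of the second. This relation is symmetric and reflexive. The proof of Theorem 1 rests on two lemmas. Lemma 1 shows that one can move between flexible bundles by adjacent steps without leaving the allocator's target. Lemma 2 turns this connectivity into menus that change slowly with $y$.

**Lemma 1.** *Let $L\subseteq T\subseteq F$ and $u(L)\le\theta\le u(T)$. The flexible bundles that straddle $\theta$ and have both sets between $L$ and $T$ form a nonempty connected graph under adjacency.*

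*Proof.* Each vertex $(D,U)$ is adjacent to $(D\cap U,U)$, so consider a vertex with $D\subseteq U$. If $u(D)=\theta$, move to $(D,D)$. If also $D\ne L$, move on to $(D-o,D)$ for some $o\in D\setminus L$, and repeat. When $u(L)=\theta$, this connects every vertex to the vertex $(L,L)$, and we are done.

When $u(L)<\theta$, it connects every vertex to a *crossing*, by which we mean a pair $(D,D+o)$ with $u(D)<\theta\le u(D+o)$. An ordering of $T\setminus L$ defines a chain of sets from $L$ to $T$. This chain has exactly one crossing, and every crossing lies on such a chain. It therefore suffices to compare two orderings that differ by exchanging consecutive items $a$ and $b$.

The two chains differ only in that one contains $C+a$ and the other $C+b$, for some set $C$. Their crossings coincide unless $u(C)<\theta\le u(C+a+b)$. In that event there are three cases.

- If $u(C+a)$ and $u(C+b)$ are both at least $\theta$, the crossings are $(C,C+a)$ and $(C,C+b)$, which are adjacent.
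- If both are below $\theta$, the crossings are $(C+a,C+a+b)$ and $(C+b,C+a+b)$, which are adjacent.
- Otherwise, say $u(C+b)<\theta\le u(C+a)$. The crossings are $(C,C+a)$ and $(C+b,C+a+b)$. Both are adjacent to the vertex $(C+b,C+a)$. ∎

**Lemma 2.** *Let $X$ be a compact metric space, and let $E$ be the vertex set of a finite reflexive graph. Suppose each $e\in E$ has an open set $O_e\subseteq X$, and that $E(y)=\{e:y\in O_e\}$ induces a nonempty connected subgraph for every $y\in X$. Then there are $\delta>0$ and nonempty sets $M(y)\subseteq E(y)$ such that, whenever $\operatorname{dist}(y,y')\le\delta$, every member of $M(y)$ is adjacent to a member of $M(y')$.*

*Proof.* For $r\ge0$, let $E_r(y)$ consist of those $e$ for which $O_e$ contains the closed ball of radius $r$ about $y$. Thus $E_0(y)=E(y)$, and
$$E_r(y)\subseteq E_{r-\delta}(y')\qquad\text{if }\operatorname{dist}(y,y')\le\delta\le r.\tag{2}$$

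We claim that for every $r>0$ there is $r'\in(0,r]$ such that every $y$ has a point $y_0$ with
$$E_r(y)\subseteq E(y_0)\subseteq E_{r'}(y).$$
Indeed, each $y_0$ has a radius $\sigma\in(0,r]$ with $E(y_0)=E_{2\sigma}(y_0)$. Cover $X$ by finitely many of the open balls with center $y_0$ and radius $\sigma$. Let $r'$ be the smallest radius used. For a given $y$, take the center of a ball containing it. This proves the claim.

One application of the claim gives $a>0$ with $E_{2a}(y)\neq\emptyset$ for all $y$. A second application, with $r=a$, gives $b\in(0,a]$ such that any two members of $E_a(y)$ are joined by a path in $E_b(y)$. Put $\delta=b/(2|E|)$. Let $M(y)$ be the set of initial vertices of walks $e_0,\dots,e_\ell$ satisfying
$$e_j\in E_{j\delta}(y)\ \text{ for all }j,\qquad e_\ell\in E_{2a}(y).$$
Then $\emptyset\neq E_{2a}(y)\subseteq M(y)\subseteq E(y)$.

Let $e_0\in M(y)$ and take a shortest such walk. It repeats no vertex, since deleting a closed subwalk only lowers indices. If it has length zero, replace it by the walk $e_0,e_0$. In either case $1\le\ell\le|E|$.

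Now let $\operatorname{dist}(y,y')\le\delta$. By (2), we have $e_j\in E_{(j-1)\delta}(y')$ for $j\ge1$, and $e_\ell\in E_a(y')$. Extend $e_1,\dots,e_\ell$ by a path in $E_b(y')$ that ends in $E_{2a}(y')$. The resulting walk has fewer than $2|E|=b/\delta$ edges, so it certifies that $e_1\in M(y')$. ∎

*Proof of Theorem 1.* Let $\Sigma=\{u(S):S\subseteq F\}$. Choose $\eta>0$ so that distinct members of $\Sigma$ differ by at least $3\eta$. Let $\rho$ be continuous and nondecreasing, and equal to $\tau$ on $[\tau-\eta,\tau+\eta]$ for each $\tau\in\Sigma$.

Let $E(y)$ be the set of flexible bundles $(D,U)$ whose sets both fit $y$ and which satisfy
$$u(D)-\eta<u\cdot y<u(U)+\eta.\tag{3}$$
All of them straddle $\rho(u\cdot y)$. Membership in $E(y)$ is an open condition on $y$, since $S$ fits $y$ exactly when $y(o)>0$ on $S$ and $y(o)<1$ off $S$.

To check connectivity, let $L=\{o:y(o)=1\}$ and $T=\{o:y(o)>0\}$. If some member of $\Sigma$ is at distance less than $\eta$ from $u\cdot y$, let $\theta$ be that member. Otherwise let $\theta=u\cdot y$. In both cases $u(L)\le\theta\le u(T)$, and (3) says exactly that $(D,U)$ straddles $\theta$. By Lemma 1, $E(y)$ is nonempty and connected. Lemma 2 now provides $\delta$ and menus $M(y)$.

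Define
$$\mathrm{hi}_i(y)=\max_{(D,U)\in M(y)}\min\{v_i(D),v_i(U)\},\qquad \mathrm{lo}_i(y)=\max_{(D,U)\in M(y)}\max\{v_i^-(D),v_i^-(U)\}.$$
If $S$ and $S'$ are close, then $v_i^-(S)\le v_i(S\cap S')\le v_i(S')$. Hence $\mathrm{lo}_i(y)\le \mathrm{hi}_i(y')$ whenever $\operatorname{dist}(y,y')\le\delta$.

Cover the cube by finitely many nonempty open sets $X_t$ of diameter at most $\delta$, and take a subordinate partition of unity $(\varphi_t)$. Put
$$V_i(y)=\sum_t\varphi_t(y)\max_{y'\in X_t}\mathrm{lo}_i(y').$$
Then $V_i$ is continuous and $\mathrm{lo}_i\le V_i\le \mathrm{hi}_i$. A member of $M(y)$ attaining $\mathrm{hi}_i(y)$ has all the required properties. ∎

The next lemma shows how the allocator uses the flexibility.

**Lemma 3.** *Let $(D_i,U_i)_{i\in G}$ be flexible bundles, and let $\alpha\in[0,1]^G$ satisfy $\sum_{i\in G}\big((1-\alpha_i)u(D_i)+\alpha_iu(U_i)\big)=\theta|G|$. Then there are sets $S_i\in\{D_i,U_i\}$ that meet level $\theta$, with $S_i=D_i$ if $\alpha_i=0$ and $S_i=U_i$ if $\alpha_i=1$.*

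*Proof.* Start with $U_i$ if $\alpha_i=1$ and with $D_i$ otherwise. The total value is at most $\theta|G|$. Switch the agents with $0<\alpha_i<1$ to $U_i$ one at a time, and stop as soon as the total is at least $\theta|G|$. This happens at the latest when all of them have been switched.

If no switch is made, the total equals $\theta|G|$. Otherwise the last switch strictly increased the total, so for that agent $U_i\setminus D_i$ is a single item. Deleting this item brings the total below $\theta|G|$. ∎

Such an $\alpha$ exists whenever every $(D_i,U_i)$ straddles $\theta$.

## 4 Prime-Power Number of Agents

We now place the items on a line and cut it. The pieces will be envy-free for the virtual valuations and equally valuable to the allocator. Theorem 1 then rounds each piece while keeping all of its uncut items.

**Theorem 2.** *Let the agents be monotone and the allocator additive, and let $q\ge \max\{n,2\}$ be a prime power. There is an EF1+CGEQ1 allocation with at most*
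$$2(q-1)+\Big(1-\frac nq\Big)m$$
*unallocated items. In particular, $2n-2$ suffice when $n$ is a prime power, and $O(n+m/n^{0.475})$ suffice for every $n$.*

We need the following form of the envy-free necklace theorem of Jojić et al. [2021]. We include their argument, since our pieces are truncated.

**Lemma 4.** *Let $q\geq2$ be a prime power and let $V_1,\dots,V_q:[0,1]^{\mathcal O}\to\mathbb R$ be continuous. There are $y_1,\dots,y_q\in[0,1]^{\mathcal O}$ with pairwise disjoint supports such that*

1. *all but at most $2q-2$ items $o$ have $y_i(o)=1$ for some $i$;*
2. *$u\cdot y_1=\dots=u\cdot y_q$;*
3. *$V_i(y_i)\ge V_i(y_j)$ for all $i,j$.*

*Proof.* Let $\Gamma$ be the elementary abelian group of order $q$. Let $K$ be the join of $2q-1$ copies of the discrete set $\Gamma$. It is $(2q-3)$-connected, and $\Gamma$ acts freely on it by translation.

Identify the items with the unit intervals of $[0,m]$. A point $\sum_rt_rg_r$ of $K$ cuts $[0,m]$ into consecutive intervals of lengths $mt_r$ and puts the $r$-th interval in box $g_r$. Let $x_g(o)$ be the fraction of item $o$ in box $g$, and set $y_g(o)=\max\{0,2x_g(o)-1\}$. These vectors are continuous and equivariant, and their supports are disjoint. Property 1 holds because there are $2q-2$ cuts.

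Fix $\varepsilon>0$. For each $i$, take weights $w_{ig}$ that sum to one over $g$ and are proportional to
$$\max\{0,\ V_i(y_g)-\max_hV_i(y_h)+\varepsilon\}.$$
Let $W\subseteq\mathbb R^\Gamma$ be the subspace of vectors with coordinate sum zero. The two vectors
$$\Big(\sum_iw_{ig}-1\Big)_{g\in\Gamma}\qquad\text{and}\qquad\Big(u\cdot y_g-\frac1q\sum_hu\cdot y_h\Big)_{g\in\Gamma}$$
define a continuous equivariant map $K\to W\oplus W$. The target has dimension $2q-2$ and no nonzero fixed vector, so Volovikov's theorem gives a zero.

At this zero, property 2 holds and $(w_{ig})$ is doubly stochastic. By Birkhoff's theorem, the indices $i$ can be matched to boxes of positive weight. This gives property 3 up to $\varepsilon$. Finally, let $\varepsilon\to0$ along a subsequence on which the matching is constant and the points of $K$ converge. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $F=\mathcal O$. For $n<i\le q$, add a dummy agent with $V_i(y)=-\sum_oy(o)$. Take $y_1,\dots,y_q$ from Lemma 4 and put $\theta=\rho(u\cdot y_1)$.

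Give each real agent $i$ the flexible bundle that Theorem 1 provides for her at $y_i$. All of these straddle $\theta$. By Lemma 3, we can choose one set $A_i$ from each so that every group meets level $\theta$. The sets are disjoint because $A_i$ fits $y_i$, so they form a CGEQ1 allocation. It is EF1 because
$$v_i(A_i)\ge V_i(y_i)\ge V_i(y_j)\ge v_i^-(A_j).$$

An unallocated item is either one of the $2q-2$ exceptions in Lemma 4, or has $y_i(o)=1$ for a dummy agent $i$. Each dummy holds a vector of smallest coordinate sum, and this sum is at most $m/q$. This proves the bound. The last assertion follows because there is a prime $q$ with $n\le q\le n+O(n^{0.525})$ [Baker et al., 2001]. ∎

**Remark 1.** The flexible bundles in this proof do not depend on the groups. The same $n$ flexible bundles serve every partition of the agents.

## 5 Few Item Types

Public programs often distribute many copies of a few kinds of items. We say that there are *$d$ item types* if the items fall into $d$ classes and all valuations, including $u$, depend only on the number of items from each class. The agents may all have different valuations.

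**Theorem 3.** *Let the agents be monotone and the allocator additive. Suppose there are $d$ item types, with $s_o$ copies of type $o$. For any number of agents and any groups, there is an EF1+CGEQ1 allocation with at most $6d^3$ unallocated items. In it, each agent receives at most $\lceil s_o/n\rceil$ copies of each type $o$.*

The idea is to let all agents round the *same* fractional bundle $y$. Then (1) gives EF1 directly, and we move $y$ until demand matches supply.

We hold back $R=3d^2$ copies of each type to absorb rounding errors. Write
$$\frac{\max\{s_o-R,0\}}{n}=b(o)+z(o),\qquad b(o)\in\mathbb Z_{\geq 0},\quad 0\le z(o)<1.$$
Let $F=\{o:z(o)>0\}$, and regard $z$ as a point of $(0,1)^F$. Every agent will receive a bundle with type counts $b+\mathbf 1_S$ for some $S\subseteq F$. If $F=\emptyset$, giving $b$ to everyone proves the theorem, so assume $F\neq\emptyset$.

Apply Theorem 1 on $F$ to the valuations $S\mapsto v_i(b+\mathbf 1_S)$, and put $\theta(y)=\rho(u\cdot y)$. A flexible bundle $e=(D,U)$ is *good for $i$ at $y$* if it straddles $\theta(y)$ and satisfies (1). For such an $e$, let $\mu_y(e)$ be the point of the segment from $\mathbf 1_D$ to $\mathbf 1_U$ whose allocator value is $\theta(y)$. If $u(D)=u(U)$, take $\mu_y(e)=\mathbf 1_D$.

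A *plan* for a group $G$ at $y$ assigns to each $i\in G$ a flexible bundle $e_i$ that is good for $i$ at $y$, together with one of its two sets $S_i$. We require that $(S_i)_{i\in G}$ meets level $\theta(y)$ and that
$$\Big\|\sum_{i\in G}\mathbf 1_{S_i}-\sum_{i\in G}\mu_y(e_i)\Big\|_\infty\le d.\tag{4}$$
The *demand* of the plan is $\sum_{i\in G}\mathbf 1_{S_i}$. There are finitely many possible assignments $(e_i,S_i)_{i\in G}$. By the continuity of $\theta$ and of the $V_j$, each is a plan on a closed set of points $y$.

Lemma 5 shows that plans exist, and Lemma 6 finds a point at which they match the supply on average.

**Lemma 5.** *Every choice of good flexible bundles for the members of $G$ at $y$ extends to a plan.*

*Proof.* Consider the nonempty polytope of all $\alpha\in[0,1]^G$ with
$$\sum_{i\in G}\big((1-\alpha_i)\mathbf 1_{D_i}+\alpha_i\mathbf 1_{U_i}\big)=\sum_{i\in G}\mu_y(e_i).$$
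There are at most $d$ equations, so a vertex has at most $d$ fractional coordinates. Both sides have allocator value $\theta(y)|G|$, so Lemma 3 applies to this vertex. It changes only the fractional coordinates, which gives (4). ∎

**Lemma 6.** *There is a point $y$ such that $nz\in\sum_{p=1}^k\operatorname{conv}Q_p$, where $Q_p$ is the set of demands of plans for $G_p$ at $y$.*

*Proof.* Triangulate $[0,1]^F$. At each vertex $y$, use Theorem 1 and Lemma 5 to choose for every group a plan whose sets fit $y$. Let $\phi(y)$ be the total demand divided by $n$, and extend $\phi$ linearly over the simplices. Because the sets fit, $\phi(y)(o)=y(o)$ whenever $y(o)\in\{0,1\}$.

Consider the map $y\mapsto y+z-\phi(y)$, with each coordinate truncated to $[0,1]$. By Brouwer's theorem it has a fixed point $y$. A coordinate $y(o)\in\{0,1\}$ would be mapped to $z(o)\in(0,1)$. Hence $y$ is interior, and so $\phi(y)=z$.

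Thus $nz$ is a convex combination of the total demands chosen at the vertices of one simplex. Let the mesh tend to zero. Pass to a subsequence on which these simplices converge to a point and the collection of plans chosen at their vertices is constant. By closedness, all of them are plans at the limit point. ∎

*Proof of Theorem 3.* Take $y$ from Lemma 6. By the Shapley–Folkman lemma, $nz=\sum_px_p$ with $x_p\in\operatorname{conv}Q_p$, where $x_p\in Q_p$ for all but at most $d$ groups. For those groups with $x_p\in Q_p$, use a plan with demand $x_p$.

Consider an exceptional group $G_p$, and measure distances in the maximum norm. By (4), $x_p$ is within $d$ of a sum $\sum_{i\in G_p}\bar\mu_i$, where each $\bar\mu_i$ is a convex combination of points $\mu_y(e)$ with $e$ good for $i$. Apply the Shapley–Folkman lemma to this sum, and give its at most $d$ exceptional agents arbitrary good flexible bundles. All points involved lie in the unit cube, so the sum moves by at most $d$. Lemma 5 then gives a plan whose demand is within $3d$ of $x_p$.

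We now have a plan for every group, with total demand within $3d^2=R$ of $nz$. Give agent $i$ a bundle $A_i$ with type counts $b+\mathbf 1_{S_i}$. For $o\in F$, this uses between $s_o-2R$ and $s_o$ copies. For $o\notin F$, it uses exactly $\max\{s_o-R,0\}$ copies. So the allocation is feasible and leaves at most $2Rd=6d^3$ items. Each agent gets at most $\lceil b(o)+z(o)\rceil\le\lceil s_o/n\rceil$ copies of type $o$.

By (1), $v_i(A_i)\ge V_i(y)\ge v_i^-(A_j)$ for all $i,j$, so the allocation is EF1. Every group meets level $u\cdot b+\theta(y)$, so it is CGEQ1. ∎

The *$r$-fold replica* of an instance has $r$ copies of every item and $r$ clones of every agent, placed in that agent's group.

**Corollary 1.** *Let the agents be monotone and let $u$ be additive with rational values. For some $r$, the $r$-fold replica has a complete EF1+CGEQ allocation in which no bundle contains two copies of the same item.*

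*Proof.* Let the agents ignore duplicate copies. For each $r$, apply Theorem 3 to the $r$-fold replica, with $d=m$ and with the clones of each agent as a separate group. Every bundle corresponds to a subset of $\mathcal O$. Let $x^r_{iS}$ be the fraction of the clones of $i$ who receive $S$.

Along a subsequence, the support $Z$ of $x^r$ is constant and $x^r$ converges to some $x\geq0$ supported in $Z$. At most $6m^3$ items are unallocated, and the group averages differ by at most $\max_ou(o)/r$. Hence, for every agent $i$ and item $o$,
$$\sum_Sx_{iS}=1,\qquad\sum_j\sum_{S\ni o}x_{jS}=1,\qquad\sum_Sx_{iS}\,u(S)=\frac{u(\mathcal O)}n.$$
This linear system is rational, so it has a nonnegative rational solution $x$ supported in $Z$. Take a common denominator $r$ and give $S$ to $rx_{iS}$ clones of $i$. The allocation is complete and CGEQ. It is EF1 because $v_i(S)\ge v_i^-(S')$ for all $(i,S),(j,S')\in Z$. ∎

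## 6 Additive Valuations

When $n$ is not a prime power, the bound in Theorem 2 grows with $m$. For additive agents, a separate compactness argument removes this dependence, although it gives no explicit bound.

**Theorem 4.** *For every $n$ there is a number $f(n)$ such that every instance with $n$ additive agents and an additive allocator has an EF1+CGEQ1 allocation with at most $f(n)$ unallocated items.*

The idea is a dichotomy. If a valuation has many items of comparable top value, it can be divided almost equally. If its values fall quickly, one well-chosen item outweighs all rounding errors.

*Proof.* Suppose not. Then there is a sequence of instances with the same groups in which the least possible number of unallocated items tends to infinity. In particular $m\to\infty$. The words "bounded" and "eventually" refer to this sequence, and we pass to subsequences freely.

Put $v_0=u$. For $0\le\ell\le n$, rank the items by nonincreasing $v_\ell$, and let $c_\ell(r)$ be the value at rank $r$. By a diagonal argument we may assume the following.

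- Each $c_\ell(r)$ is eventually zero or eventually positive.
- Each ratio $c_\ell(r')/c_\ell(r)$ with $r'\ge r$ and positive denominator converges.
- For each $i$ and $r$, the $v_i$-rank of the item of $u$-rank $r$ is eventually constant or tends to infinity.

Call $v_\ell$ *flat* if there are $r_0$ and $\gamma\in(0,1]$ such that, for every $r$, eventually $c_\ell(r)\ge\gamma c_\ell(r_0)$. Otherwise call it *steep*. Choose $r_0$ and $\gamma$ that work for all flat valuations. Write $c_\ell=c_\ell(r_0)$, $C=2n(n+2)$ and $\varepsilon=\gamma/(2nC)$. For a steep valuation and an item of bounded rank, only boundedly many items are worth more than $\varepsilon$ times that item.

*Cells.* Discard the top $r_0$ items of each flat valuation. Put two remaining items in the same *cell* if $\lfloor v_\ell(o)/(\varepsilon c_\ell)\rfloor$ agrees on them for every flat $v_\ell$ with $c_\ell>0$. There are boundedly many cells. We may assume that the size of each is bounded or tends to infinity. Discard the bounded cells.

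*Anchors.* If $u$ is steep, name one *leader* in each group. Otherwise there are no leaders. A steep agent $i$ is *aligned* if infinitely many $u$-ranks have an eventually constant $v_i$-rank. Choose $r_1$ so that, for each steep agent $i$ who is not aligned, every $u$-rank beyond $r_1$ has $v_i$-rank tending to infinity.

We now hand out distinct undiscarded items, called *anchors*, in the following order.

1. Each leader receives an item of fixed $u$-rank beyond $r_1$, as an anchor for $u$. If she is steep and aligned, we choose it with bounded rank in her own valuation, and it is also the anchor for that valuation.
2. Each steep agent who is not a leader receives an item of bounded rank in her valuation, as its anchor.
3. Each steep leader who is not aligned receives such an anchor as well.

In steps 2 and 3, we require each new item to be worth at most $\varepsilon$ times every earlier anchor, in each valuation that the earlier anchor serves. Only boundedly many items are excluded at each choice, so all choices are possible. Finally, discard every non-anchor that is worth more than $\varepsilon$ times some anchor in a valuation that this anchor serves.

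*The allocation.* Split each cell into $n$-tuples so that the anchors lie in distinct tuples, discarding fewer than $n$ non-anchors per cell. Each agent will get one item from every tuple. In the at most $2n$ tuples with an anchor, the anchor goes to its owner and the other items are assigned arbitrarily.

For the remaining tuples, uniformly random assignments give all bundles the same expected value under every $v_\ell$. Apply the Shapley–Folkman lemma to the $n(n+1)$ bundle values, and assign the exceptional tuples arbitrarily. We obtain the following property. If $v_\ell$ varies by at most $\Delta$ within every tuple, then any two bundles differ in $v_\ell$ by at most $2n(n+1)\Delta+2n\Delta=C\Delta$. The same holds when the anchors are counted as having value zero.

Only boundedly many items are unallocated. It remains to show that the allocation is eventually EF1+CGEQ1, which is a contradiction.

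*Flat valuations.* If $v_\ell$ is flat, any two bundles differ by at most $C\varepsilon c_\ell=\gamma c_\ell/(2n)$. Eventually some allocated item is worth at least $\gamma c_\ell$. Its tuple gives every bundle an item worth at least $\gamma c_\ell/2$. Deleting such an item establishes EF1 for agent $\ell$ if $\ell\ge1$, and CGEQ1 if $\ell=0$.

*Steep agents.* Let agent $i$ be steep, and let $a$ be the $v_i$-value of the anchor for $v_i$. The non-anchor parts of any two bundles differ for her by at most $C\varepsilon a$.

Every other bundle has at most one anchor that she values above $\varepsilon a$. Indeed, a bundle with two anchors received them in steps 1 and 3. If $i$ got her own anchor before step 3, the step-3 anchor is worth at most $\varepsilon a$ by construction. Otherwise $i$ is not aligned, so the step-1 anchor has $v_i$-rank tending to infinity and is eventually worth at most $\varepsilon a$. After one deletion, her envy is therefore at most $(C+1)\varepsilon a-a\le0$.

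*A steep allocator.* Let $a$ be the least $u$-value of a step-1 anchor, and let $\beta$ be the least $u$-value of the non-anchor part of a bundle. Every group has average value at least $\beta+a/n$. After its step-1 anchor is deleted, every group has average value at most $\beta+(C+1)\varepsilon a\le\beta+a/n$. This is CGEQ1. ∎

## 7 More General Allocators

One might expect Theorem 3 to extend to any fixed number of allocator valuations, for example cost and floor space. It fails already for two.

**Proposition 1.** *There are instances with three item types, three groups, arbitrarily many additive agents, and two binary additive allocators in which every EF1 allocation that is CGEQ1 for both allocators leaves at least $n/22$ items unallocated.*

*Proof.* Let $h\ge1$. There are $23h$ copies of each of three types $X,Y,Z$. For each type $W$ there is a group $G_W$ of $22h$ agents, who value type $W$ at $1$ and the other types at $2$. One allocator counts items of type $X$, and the other counts items of type $Y$. Thus $n=66h$ and $m=n+3h$.

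Suppose that fewer than $3h=n/22$ items are unallocated. Then some bundle contains two items. Let $W$ be a type different from the types of both. By EF1, every bundle is nonempty and every member of $G_W$ has value at least $2$. Hence at most $3h$ agents hold more than one item, and together they hold at most $6h$ items. Every other member of $G_W$ holds a single item, whose type is not $W$.

If $W\in\{X,Y\}$, then $G_W$ holds at most $6h$ items of type $W$. By CGEQ1, each other group holds at most $6h+1$. So at least $23h-(18h+2)\ge3h$ items are unallocated, a contradiction.

If $W=Z$, then $G_Z$ holds at least $19h$ items of types $X$ and $Y$. By CGEQ1 for both allocators, each other group holds at least $19h-2$ such items. This requires $57h-4$ of them, but only $46h$ exist. ∎

The allocator's additivity cannot be weakened to submodularity either.

**Proposition 2.** *For every $m$, there is an instance with three additive agents, $m$ identical items and a monotone submodular allocator in which every EF1+CGEQ1 allocation assigns at most five items.*

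*Proof.* Let the groups be $\{1\}$ and $\{2,3\}$, with $v_i(S)=|S|$ and $u(S)=\min\{|S|,1\}$. CGEQ1 requires $u^-(A_1)\le1/2$, so $|A_1|\le1$. EF1 then gives $|A_2|,|A_3|\le2$. ∎

## 8 Conclusion

With one additive allocator, EF1 and CGEQ1 are compatible for all monotone agents after withholding $2n-2$ items if $n$ is a prime power, or $6d^3$ items if there are $d$ item types. Both bounds come from rounding a fractional bundle to two bundles between which the allocator may choose freely. For additive agents, a bound depending only on $n$ holds for every $n$.

The main open question is still whether a complete EF1+CGEQ1 allocation always exists for additive valuations. By Corollary 1, any counterexample with rational allocator values stops being one after a suitable replication. It would also be valuable to prove an $O(n)$ bound for every $n$, and to compute the allocations of Theorems 2 and 3 efficiently.
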